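\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Collapse of Strategic Borders in the Zero-Horizon Limit\\ of the Nonlocal Coordination Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who coordinate with their neighbors, but ignore strategies beyond a recognition radius, can sustain sharp borders between communities. We study these borders in the nonlocal diffusion model of McAlister, Fefferman and Mengesha as the interaction range tends to zero on the diffusive time scale. We work in every dimension $n\ge2$, with compactly supported radial kernels, even recognition functions with a nondegenerate maximum, and data that are Lipschitz on the cells of a Lipschitz partition. In every subsequential limit, borders neither appear nor move. Each keeps a jump of at least the recognition radius along its whole extent unless and until it vanishes everywhere at once, and it never returns. When borders do not meet and a transversality condition holds, we identify the limit for all time. It is a heat flow with insulating borders in which an entire border is deleted as soon as its jump falls to the recognition radius at a single point. In the plane the convergence is then uniform in time, provided the surviving jumps tend to values strictly above that radius.
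\end{abstract}

\section{Introduction}

Maps of dialects, customs and political allegiance are crossed by sharp borders. People on opposite sides may live a short walk apart and remain different for generations. Coordination games suggest an explanation. A player gains by moving toward the strategies of nearby players, but only when those strategies are similar enough to be recognized. Two communities whose strategies differ by more than this recognition radius exert no pull on each other.

This explains how a border can exist, but not when it will last. Each community keeps evolving internally, and somewhere along the border the two sides may come within recognition of each other. One could imagine that a small gap then opens and stays open, that the border erodes at a finite speed, or that it moves. McAlister, Fefferman and Mengesha \cite{MFM} derived a nonlinear nonlocal diffusion equation for this game. They left open its zero-horizon limit, in which the range of interaction vanishes relative to the size of the population, and anticipated a PDE with discontinuous solutions. To find that limit one has to find the law that governs the borders.

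We find this law for piecewise Lipschitz data in dimension $n\ge2$, under hypotheses (H1)--(H3) below. In the limit, a border is either entirely present or entirely absent, and its disappearance is irreversible (Theorem \ref{thm:dichotomy}). If borders do not meet and contacts are transversal, then a border is a perfect insulator until the two sides recognize each other at one point. At that instant the whole border vanishes, however large the jump is elsewhere (Theorem \ref{thm:main}). The limit of a purely short-range interaction therefore includes a rule that acts at a distance.

Section \ref{sec:setup} reviews earlier work and defines the limiting flow. Section \ref{sec:analysis} contains the regularity and convergence theorems, and Section \ref{sec:long} uses them to predict which communities survive. Section \ref{sec:examples} gives explicit examples, and Section \ref{sec:conclusion} discusses what remains open. The longer proofs are collected in Appendix \ref{app}.

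\section{Model setup}\label{sec:setup}

\subsection{Game-theoretic and analytical background}

In the game of \cite{MFM}, each point $x$ of a domain $\Omega$ is a player with strategy $u(x)\in\R$ and payoff $\int_\Omega K(x,y)\rho(u(x)-u(y))\,dy$. The kernel $K$ is the relational structure, and $\rho$ is the recognition function. Myopic best response with a quadratic cost of revision leads to
\begin{equation}\label{eq:model}
u_t(x,t)=\int_\Omega K(x,y)\rho'(u(x,t)-u(y,t))\,dy .
\end{equation}
That paper proves well-posedness and a maximum principle, and describes the stationary solutions. Its simulations show smooth data breaking into bands when $\rho'$ has compact support. The same equation is a spatial bounded-confidence model of opinion formation \cite{HO}, and it is a continuous-time relative of the neighborhood filters of image processing \cite{BCM}.

When $\rho$ is concave, \eqref{eq:model} has a comparison principle. Zero-horizon limits are known for the linear equation \cite{CERW} and for equations of $p$-Laplacian type \cite{AMRT}, and Caffarelli, Chan and Vasseur \cite{CCV} give a regularity theory for singular kernels. A finite recognition radius is incompatible with concavity, so these results do not cover it. For a coordination game in which players switch outright between distinct strategies, McAlister and Burns \cite{MB} show that the limiting borders move by mean curvature. Gradual revision of a continuous strategy turns out to behave very differently.

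The closest analytical work concerns the Mumford--Shah functional and its nonconvex approximations, in which the analogue of the recognition radius shrinks with the horizon. The static theory is available in every dimension \cite{GobbinoCPAM,Brusca}. In one dimension, where a border is a point, Gobbino \cite{GobbinoFlow} obtained a limiting heat flow with Neumann conditions at jumps that may disappear. Related one-dimensional results appear in \cite{BV,CG}. In higher dimensions, Alberti, Bouchitt\'e and Dal Maso \cite{ABD} conjectured that a smooth jump set stays fixed for a short time under the Mumford--Shah flow, and Morini \cite{Morini} proved a result of this kind for minimizing movements. We know of no earlier result that follows the limit of such a nonconvex nonlocal flow through the disappearance of an interface in dimension $n\ge2$.

\subsection{Short-range interactions}

We take $K=K_\e(x,y)=\e^{-n-2}J((y-x)/\e)$ and write $f=-\rho'$. Our standing hypotheses are the following.
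\begin{itemize}
\item[(H1)] $J\ge0$ is bounded and radial, vanishes outside the unit ball, is bounded below by a positive constant near $0$, and satisfies $\int J(\xi)\xi_1^2\,d\xi=2$.
\item[(H2)] $f$ is odd and Lipschitz, positive on $(0,a)$ and zero on $[a,\infty)$. It is $C^2$ near $0$, and $f'(0)=1$.
\item[(H3)] $\Omega\subset\R^n$, $n\ge2$, is a bounded Lipschitz domain. There are finitely many disjoint Lipschitz domains $\Omega_1,\dots,\Omega_N$, the \emph{cells}, with $\overline\Omega=\bigcup\overline{\Omega_i}$, and $u_0$ is Lipschitz on each cell.
\end{itemize}
The number $a$ is the recognition radius. The two normalizations only fix the unit of time, and a constant multiple of the bump function used in \cite{MFM} satisfies (H2). We study
\begin{equation}\label{eq:eps}
\partial_tu_\e(x,t)=\int_\Omega K_\e(x,y)f(u_\e(y,t)-u_\e(x,t))\,dy,\qquad u_\e(\cdot,0)=u_0 .
\end{equation}
This is a globally Lipschitz ODE in the space of bounded Borel functions. Since $f(z)/z$ is bounded and nonnegative, $\sup u_\e$ does not increase and $\inf u_\e$ does not decrease.

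Let $\Gamma=\Omega\setminus\bigcup\Omega_i$, a null set. For $i\ne j$, consider the points of $\Omega\cap\partial\Omega_i\cap\partial\Omega_j$ that lie in no other closed cell. A connected component $\Sigma$ of this set is a \emph{border}. It is locally a Lipschitz graph with one cell on each side. We call these cells $\Omega_\pm$, denote the two traces of a function by $u^\pm$, and write $[u]=u^+-u^-$ for its jump. The symbol $\nabla u$ always means the gradient inside the cells.

\subsection{The border flow}

To describe the limit completely we require that borders do not meet.
\begin{itemize}
\item[(H4)] No point lies in three closed cells, and for $i\ne j$ the set $\overline{\Omega_i}\cap\overline{\Omega_j}$ is empty or is the closure of one border.
\end{itemize}
Borders may still be closed hypersurfaces or end on $\partial\Omega$. For a set $S$ of borders, let $V_S$ consist of the functions that are $H^1$ on each cell and have no jump across any border outside $S$. The \emph{$S$-heat flow} is the unique solution $v\in C_tL^2\cap L^2_tV_S$, with given initial value, of
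\begin{equation}\label{eq:weak}
\frac{d}{dt}\int_\Omega v\varphi=-\int_\Omega\nabla v\cdot\nabla\varphi
\end{equation}
for all $\varphi\in V_S$. It is the heat equation with Neumann conditions on $\partial\Omega$ and on both sides of each border in $S$. Near such a border the De Giorgi--Nash theory \cite{LSU} applies after flattening and reflection. Thus $v$ and $v_t$ are continuous up to $\overline\Sigma$ from each side at positive times, and continuous initial values are attained continuously.

\begin{definition}[Border flow]\label{def:flow}
At time $0$, delete every border with $\min_{\overline\Sigma}|[u_0]|\le a$, and let $S$ be the set of those that remain. Run the $S$-heat flow until the first time at which $\min_{\overline\Sigma}|[v]|=a$ for some $\Sigma\in S$. Delete all such borders from $S$ and continue. The resulting function $v$ on $\Omega\times[0,\infty)$ is the \emph{border flow} of $u_0$.

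We call $u_0$ \emph{transversal} if no border has $\min_{\overline\Sigma}|[u_0]|=a$, and if every border deleted at a time $t_*>0$ has a point $x_0\in\overline\Sigma$ with
\begin{equation}\label{eq:trans}
|[v]|(x_0,t_*)=a,\qquad \partial_t|[v]|(x_0,t_*^-)<0 .
\end{equation}
\end{definition}

There are finitely many deletions. Joining cells across all borders that are eventually deleted gives the \emph{final communities}. As $t\to\infty$, $v(t)$ converges to the function $v_\infty$ that equals the mean of $u_0$ on each final community. On every surviving border $|[v_\infty]|\ge a$. We say that the final communities are \emph{strictly separated} if all of these inequalities are strict.

\section{Model analysis}\label{sec:analysis}

\subsection{General partitions}

The main difficulty is that a collapsing border passes through the range where $f$ is decreasing. We have no description of the microscopic structure that this leaves behind. A filament of width $\e$ growing out of it would be invisible in $L^2$, yet it might reach another border and destroy it. The first theorem rules this out. It assumes no equation outside a ball.

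\begin{theorem}[No new borders]\label{thm:reg}
Assume (H1) and (H2). Let $U$ be a bounded Lipschitz domain, let $0<R\le1$, and let $M,T_0>0$. There are $\alpha,C,\e_0>0$ with the following property. Let $\e\le\e_0$, $x_0\in\overline U$ and $T\le T_0$. Let $u:U\times[0,T]\to[-M,M]$ be Borel and continuous in $t$ uniformly in $x$, with $u(\cdot,0)$ $M$-Lipschitz. If
\[
u_t(x,t)=\int_UK_\e(x,y)f(u(y,t)-u(x,t))\,dy\qquad\text{for }x\in U\cap B_R(x_0),
\]
then for all $x,y\in U\cap B_{R/2}(x_0)$ and $s,t\in[0,T]$,
\[
|u(x,t)-u(y,s)|\le C(|x-y|+|t-s|+\e)^\alpha .
\]
\end{theorem}

The proof, in Appendix \ref{app:reg}, measures the set of neighboring pairs whose strategies differ by more than a small fixed amount. The bound on this measure improves by a power of $\e$ each time the ball is shrunk. Finitely many steps then suffice to show that there are no such pairs. This gives compactness and the equation away from the borders, as proved in Appendix \ref{app:limit}.

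\begin{lemma}[Compactness]\label{lem:limit}
Assume (H1)--(H3). Every sequence $\e\to0$ has a subsequence along which $u_\e\to u$ locally uniformly on $(\Omega\setminus\Gamma)\times[0,\infty)$, and in $C([0,T];L^2(\Omega))$ for every $T$. The limit has $\nabla u\in L^2(\Omega\times(0,\infty))$ and satisfies \eqref{eq:weak} for all $\varphi\in H^1(\Omega)$. For convex $\Phi\in C^2(\R)$, $0\le\varphi\in C^1(\R^{n+1})$ and $0\le s<t$,
\begin{equation}\label{eq:entropy}
\Big[\int_\Omega\varphi\,\Phi(u)\Big]_s^t+\int_s^t\!\!\int_\Omega\Big(\Phi'(u)\nabla u\cdot\nabla\varphi+\varphi\,\Phi''(u)|\nabla u|^2-\varphi_t\Phi(u)\Big)\le0 .
\end{equation}
\end{lemma}

We call any such $u$ a \emph{zero-horizon limit}. The lemma still allows a border to be partly open, or to open and close repeatedly. Neither occurs.

\begin{theorem}[Borders are all or nothing]\label{thm:dichotomy}
Assume (H1)--(H3), and let $u$ be a zero-horizon limit. Every border $\Sigma$ has a lifetime $\tau(\Sigma)\in[0,\infty]$ such that
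\begin{itemize}
\item[(i)] for almost every $t<\tau(\Sigma)$, either $[u(t)]\ge a$ almost everywhere on $\Sigma$, or $[u(t)]\le-a$ almost everywhere on $\Sigma$;
\item[(ii)] for almost every $t>\tau(\Sigma)$, $[u(t)]=0$ almost everywhere on $\Sigma$.
\end{itemize}
If $|[u_0]|<a$ at one point of $\Sigma$, then $\tau(\Sigma)=0$.
\end{theorem}

The mechanism can be stated in terms of payoff. A border lowers the total payoff by an amount of order $1/\e$ per unit area, and the dynamics can move only a bounded part of this loss from one place to another. A jump of size strictly between $0$ and $a$ can be sustained only by a thin film of other strategies inserted between the two sides. Such a film has two faces, so it costs at least twice what is available. The size of the jump therefore avoids the interval $(0,a)$, and the trace of an $H^1$ function cannot skip an interval. The proof is in Appendix \ref{app:dichotomy}.

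\subsection{Partitions whose borders do not meet}

It remains to determine the lifetimes. In this subsection we assume (H1)--(H4). The first time at which players recognize each other across $\Sigma$ is
\[
T_\e(\Sigma)=\inf\Big\{t\ge0:\ \inf_{x\in\Omega_+,\ y\in\Omega_-,\ |x-y|\le\e}|u_\e(x,t)-u_\e(y,t)|\le a\Big\}.
\]
The next two lemmas are proved in Appendix \ref{app:contact}.

\begin{lemma}[Borders stand until contact]\label{lem:stand}
Suppose that $\min_{\overline\Sigma}|[u_0]|>a$, and that $u_\e\to u$ along a sequence for which $T_\e(\Sigma)\to T_*\in[0,\infty]$. Then $u$ is continuous up to $\overline\Sigma$ from each side for $t\le T_*$. On $(0,T_*)$ it satisfies \eqref{eq:weak} for all test functions that are $H^1$ on each cell and supported near $\overline\Sigma$. If $T_*<\infty$, then $\min_{\overline\Sigma}|[u(T_*)]|\le a$.
\end{lemma}

\begin{lemma}[Collapse at contact]\label{lem:collapse}
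Suppose that a zero-horizon limit $u$ agrees with the border flow on $[0,t_*]$, that $\Sigma$ is deleted at time $t_*>0$, and that \eqref{eq:trans} holds. Then $\tau(\Sigma)\le t_*$.
\end{lemma}

\begin{theorem}[The zero-horizon limit]\label{thm:main}
Assume (H1)--(H4), and let $u_0$ be transversal with border flow $v$. As $\e\to0$, $u_\e\to v$ in $C([0,T];L^2(\Omega))$ for every $T$, and locally uniformly on $(\Omega\setminus\Gamma)\times[0,\infty)$.
\end{theorem}

\begin{proof}
It suffices to show that every zero-horizon limit $u$ equals $v$. Pass to a subsequence along which each $T_\e(\Sigma)$ has a limit $T_*(\Sigma)$. Let $t_0=0$, let $t_1<t_2<\cdots$ be the positive deletion times followed by $\infty$, and let $S_k$ be the set of borders standing on $(t_k,t_{k+1})$. We show by induction that $u=v$ on $[0,t_k]$ and that $\tau(\Sigma)\le t_k$ for $\Sigma\notin S_k$. For $k=0$ this follows from transversality and Theorem \ref{thm:dichotomy}.

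Assume the claim for $k$, and let $T'=\min_{\Sigma\in S_k}T_*(\Sigma)$, with $T'=\infty$ if $S_k$ is empty. On each border in $S_k$ we have $\min|[v]|>a$ before time $t_{k+1}$, so Lemma \ref{lem:stand} gives $T'>t_k$. By Theorem \ref{thm:dichotomy}, $u(t)\in V_{S_k}$ for almost every $t>t_k$. Every element of $V_{S_k}$ is the sum of an element of $H^1(\Omega)$ and of functions supported near the borders in $S_k$. Lemmas \ref{lem:limit} and \ref{lem:stand} therefore show that $u$ is the $S_k$-heat flow between times $t_k$ and $T'$. If $T'<t_{k+1}$, then $u(T')=v(T')$, which contradicts the last assertion of Lemma \ref{lem:stand}. Hence $u=v$ up to time $t_{k+1}$. If $t_{k+1}<\infty$, Lemma \ref{lem:collapse} completes the step.
\end{proof}

Transversality excludes data, such as the threshold case of Example \ref{ex:one}, at which the border flow depends discontinuously on $u_0$. When each border separates $\Omega$, it holds generically in the following sense (Appendix \ref{app:contact}).

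\begin{proposition}[Transversality is generic]\label{prop:generic}
Assume (H3) and (H4), and suppose that the adjacency graph of the cells is a tree. For almost every $c\in\R^N$, the datum $u_0+\sum c_i\chi_{\Omega_i}$ is transversal and its final communities are strictly separated.
\end{proposition}

\section{Long-run outcomes}\label{sec:long}

The outcome of the game is decided as $t\to\infty$ with $\e$ fixed, so convergence on bounded intervals does not yet predict it. For planar populations we can close this gap. Both results below are proved in Appendix \ref{app:long}.

\begin{theorem}[Convergence uniformly in time]\label{thm:long}
In the setting of Theorem \ref{thm:main}, suppose either that every border is eventually deleted, or that $n=2$ and the final communities are strictly separated. Then
\[
\lim_{\e\to0}\ \sup_{t\ge0}\|u_\e(t)-v(t)\|_{L^2(\Omega)}=0 .
\]
Moreover, for all small $\e$, every surviving border has $T_\e(\Sigma)=\infty$.
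\end{theorem}

In these cases a finite sequence of linear heat problems determines which communities survive and, up to an error that is small in $L^2$, which strategies they adopt. Without initial borders the conclusion is exact.

\begin{corollary}[Consensus from Lipschitz data]\label{cor:consensus}
Assume (H1)--(H3) with a single cell. For all sufficiently small $\e$, $u_\e(t)$ converges uniformly to the mean of $u_0$ as $t\to\infty$.
\end{corollary}

The range of $u_0$ may exceed $a$ by any factor. In this setting, the formation of bands from a given smooth profile requires a horizon that is not too small.

\section{Analytical examples}\label{sec:examples}

Let $\Omega=(-\pi,\pi)\times(0,\pi)$, with a single border at $x_1=0$. Let $u_0=0$ on the left cell, and fix $m>a$.

\begin{example}[Collapse caused by internal change]\label{ex:one}
On the right cell take $u_0=m+A(\cos2x_1-\cos x_2)$ with $A>0$. While the border stands,
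\[
[v](x_2,t)=m+A(e^{-4t}-e^{-t}\cos x_2),\qquad \min_{x_2}\,[v]=m-A(e^{-t}-e^{-4t}).
\]
The maximum of $e^{-t}-e^{-4t}$ is $3\cdot4^{-4/3}$, so set $A_*=4^{4/3}(m-a)/3$. If $A<A_*$, the border stands forever for small $\e$, and the two communities settle near $0$ and $m$. If $A>A_*$, there is a transversal contact at the single point $(0,0)$. The entire border then vanishes, and the population settles near $m/2$ in $L^2$. At the moment of collapse the average jump along the border exceeds $m$, which may be arbitrarily large compared with $a$.
\end{example}

\begin{example}[A small bridge]
The profile $m\chi_{\{x_1>0\}}$ is stationary for every $\e$, and the maximum principle on each side shows that it is stable in $L^\infty$. Multiply it by a Lipschitz function with values in $[0,1]$ that vanishes at one point of the border and equals $1$ outside a small disk. The border flow is now the ordinary Neumann heat flow on $\Omega$, so for small $\e$ the population ends near consensus in $L^2$. Stability in $L^1$, a question raised in \cite{MFM}, therefore cannot hold uniformly in the horizon for this profile, however far apart its two bands are.
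\end{example}

\section{Conclusion}\label{sec:conclusion}

For transversal data whose borders do not meet, the zero-horizon limit of the coordination equation is the border flow. Apart from the unit of time, it depends on the kernel and the recognition function only through the recognition radius. The fate of a border is decided at its weakest point, and its length, its curvature and the average difference across it do not enter the criterion.

Several questions remain. Theorem \ref{thm:dichotomy} covers junctions and grazing contacts, but we have not determined the lifetimes in those cases. We have not proved uniform convergence in time when $n\ge3$ and some border survives. We also give no rate for the collapse, and we do not exclude that it leaves pockets of distinct strategies whose total volume vanishes with $\e$.

\appendix
\section{Proofs of the main results}\label{app}

Throughout, $\e$ is small and the constants $c,C>0$ do not depend on it. We write $Dw(x,y)=w(y)-w(x)$ and $W(z)=\int_0^zf=\rho(0)-\rho(z)$. By (H2), $f(z)^2\le Czf(z)$, and $W(z)\ge cz^2$ on bounded intervals. Fix $\eta\in(0,a)$ and an odd function $F\in C^2(\R)$ with $\frac12\le F'\le2$ and $F=f$ on $[-\eta,\eta]$.

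\subsection{Preliminary estimates}

This subsection adapts the methods of De Giorgi and Moser \cite{LSU,Moser,CCV} to a bounded kernel of range $\e$. Let $U$ be a bounded Lipschitz domain, and let $d\mu=\frac12K_\e\,dx\,dy$ on $U\times U$. For antisymmetric $p$,
\begin{equation}\label{eq:parts}
\int_U\varphi(x)\int_UK_\e(x,y)p(x,y)\,dy\,dx=-\int p\,D\varphi\,d\mu .
\end{equation}
Given a center $(x_0,t_0)$ with $x_0\in\overline U$, put $U_r=U\cap B_r(x_0)$, $U_r^2=U_r\times U_r$ and $Q_r=U_r\times(t_0-r^2,t_0]$. We have $|U_r|\ge cr^n$ for $r\le1$, and hence $c\e^{-2}\le\int_UK_\e\,dy\le C\e^{-2}$.

Choose $0\le\theta\in C^1_c(\R^n)$ with $\theta(0)>0$ and $\theta+|\nabla\theta|\le CJ$. Let $\tilde w(x)$ be the average of $w$ over $U$ with weight $\theta((y-x)/\e)$. Since this average reproduces constants,
\[
|w-\tilde w|^2(x)+\e^2|\nabla\tilde w|^2(x)\le C\e^2\int_UK_\e|Dw|^2\,dy .
\]
The local Poincar\'e inequality for $\tilde w$ then gives $\Lambda\ge1$ such that
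\begin{equation}\label{eq:poincare}
\inf_{k\in\R}\int_{U_r}|w-k|^2\le Cr^2\int_{U_{\Lambda r}^2}|Dw|^2d\mu\qquad(\e\le r\le1),
\end{equation}
and the global inequality on $U$ follows in the same way. On $U\times I$ with $|I|\le1$, use $\|w\|_2\le\|w-\tilde w\|_2+\|\tilde w\|_{L^2(\{w\ne0\})}$. H\"older's inequality and the embedding $L^\infty L^2\cap L^2H^1\subset L^{2+4/n}$ give
\begin{equation}\label{eq:sobolev}
\iint w^2\le C\Big(\e^2+|\{w\ne0\}|^{\frac2{n+2}}\Big)\Big(\sup_t\int w^2+\iint|Dw|^2d\mu\,dt\Big).
\end{equation}

\begin{lemma}[Local energy inequality]\label{lem:energy}
Let $\zeta=\zeta(x)\ge0$ be Lipschitz and let $p$ be antisymmetric. If $w_t=\int_UK_\e p\,dy$ on the support of $\zeta$, then
\[
\int\zeta(x)\zeta(y)\,p\,Dw_t\,d\mu+\frac12\int_U\zeta^2w_t^2\le C\,\mathrm{Lip}(\zeta)^2\int_{\{D\zeta\ne0\}}p^2\,d\mu .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:parts} with $\varphi=\zeta^2w_t$,
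\[
\int\zeta(x)\zeta(y)\,p\,Dw_t\,d\mu+\int_U\zeta^2w_t^2=-\int p\,D\zeta\,\big((\zeta w_t)(x)+(\zeta w_t)(y)\big)\,d\mu .
\]
Now apply Young's inequality, using $|D\zeta|\le\e\,\mathrm{Lip}(\zeta)$ and $\int_UK_\e\,dy\le C\e^{-2}$.
\end{proof}

Below, $\mathcal Lw=\int_UK_\e\,b\,Dw\,dy$, where $b(x,y,t)\in[\frac12,2]$ is symmetric in $x$ and $y$.

\begin{lemma}[Local boundedness]\label{lem:sup}
Let $C\e\le r\le1$. Let $w\ge0$ be bounded on $Q_r$ and Lipschitz in $t$, with $w_t\le\mathcal Lw$ for $x\in U_{r-\e}$. Then
\[
\sup_{Q_{r/2}}w\le C\Big(r^{-n-2}\iint_{Q_r}w^2\Big)^{1/2}+e^{-cr^2/\e^2}\sup_{Q_r}w .
\]
\end{lemma}

\begin{proof}
Each truncation $g=(w-k)_+$ is again a subsolution. Let $\zeta$ be a cutoff that vanishes at the bottom of $Q_r$ and outside $B_{r-\e}$. Testing with $\zeta^2g$ and using the identity
\begin{equation}\label{eq:picone}
Dg\,D(\zeta^2g)=|D(\zeta g)|^2-g(x)g(y)|D\zeta|^2
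\end{equation}
gives
\begin{equation}\label{eq:nlcacc}
\sup_t\int\zeta^2g^2+\iint|D(\zeta g)|^2d\mu\,dt\le C\iint g(x)g(y)|D\zeta|^2d\mu\,dt+C\iint|\zeta\zeta_t|g^2 .
\end{equation}
For $k>0$ set $r_j=(\frac34+2^{-j-2})r$, $k_j=(1-2^{-j})k$ and $Y_j=k^{-2}r^{-n-2}\iint_{Q_{r_j}}(w-k_j)_+^2$. As long as $2^{j+4}\e\le r$, inequalities \eqref{eq:nlcacc}, \eqref{eq:sobolev} and Chebyshev's inequality give
\[
Y_{j+1}\le C4^j\Big(\e^2r^{-2}+(4^jY_j)^{\frac2{n+2}}\Big)Y_j .
\]
Let $\delta$ be a small constant, and take any $k$ for which $Y_0\le\delta$. By induction, $Y_j\le\delta\,4^{-(n+2)j}$ whenever $2^j\le cr/\e$. The largest such $j$ shows that $g=(w-k)_+$ satisfies $\iint_{Q_{3r/4}}g^2\le Ck^2\e^{n+2}$. Finally,
\[
g_t(x)\le-c\e^{-2}g(x)+C\e^{-n-2}\int_{U\cap B_\e(x)}g .
\]
Integrating from the bottom of $Q_{3r/4}$ and using the Cauchy--Schwarz inequality, we obtain $g\le e^{-cr^2/\e^2}\sup w+Ck$ on $Q_{r/2}$.
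\end{proof}

\begin{lemma}[The monotone equation]\label{lem:mono}
Let $\sqrt\e\le\ell\le1$. Suppose that $|h|\le M$ on $U\times[0,T]$, that $h$ is continuous in $t$, that $h(\cdot,0)$ is $M$-Lipschitz, and that $h_t=\int_UK_\e F(Dh)\,dy$ on $U_\ell$. There are $\alpha\in(0,\frac14]$ and $C$, independent of $\ell$, and a constant $C_\ell$, such that for $x,y\in U_{\ell/2}$,
\[
|h(x,t)-h(y,t)|\le C\Big(\frac{|x-y|+\e}{\ell}\Big)^\alpha,\qquad |h_t(x,t)|\le C_\ell(1+t^{-3/4}).
\]
\end{lemma}

\begin{proof}
Note that $h_t=\mathcal Lh$ with $b=F(Dh)/Dh$.

\emph{Step 1: the time derivative.} Let $Q_R\subset U_\ell\times(0,T]$ be a cylinder with any center and with $R\ge C\e$, and let $\omega=\osc_{Q_R}h$. By \eqref{eq:nlcacc}, the integral of $|Dh|^2d\mu\,dt$ over pairs in $Q_{3R/4}$ is at most $C\omega^2R^n$. So at some time between the bottoms of $Q_{3R/4}$ and $Q_{R/2}$, the corresponding spatial integral is at most $C\omega^2R^{n-2}$. Integrate Lemma \ref{lem:energy} from that time, with $w=h$ and $p=F(Dh)$. Since $p\,Dh_t=\partial_t\int_0^{Dh}F$, we get $\iint_{Q_{R/2}}h_t^2\le C\omega^2R^{n-2}$. On $Q_{R/2}$ the function $|h_t|$ is at most $C\omega\e^{-2}$, and it is a subsolution for $b=F'(Dh)$. Lemma \ref{lem:sup} yields
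\begin{equation}\label{eq:ht}
|h_t|\le CR^{-2}\osc_{Q_R}h\quad\text{on }Q_{R/4}.
\end{equation}

\emph{Step 2: decay of oscillation.} Freeze time at the top of $Q_R$, so that $|\mathcal Lh|\le G:=CR^{-2}$ on $U_{R/4}$. Let $\sigma=1/(4\Lambda)$. We claim that for a small constant $\delta$ and all $C\e\le r\le R/4$,
\[
\osc_{U_{\sigma r/2}}h\le\max\Big\{(1-\delta)\osc_{U_r}h,\ Gr^2/\delta\Big\}.
\]
We may assume $\osc_{U_r}h>Gr^2/\delta$. After an affine change of $h$, its infimum and supremum on $U_r$ are $0$ and $1$, $|\mathcal Lh|\le\delta r^{-2}$, and $h\ge\frac12$ on at least half of $U_{\sigma r}$. Put $H=h+\delta$ and test with $\zeta^2/H$, where $\zeta=1$ on $B_{r/4}$ and $\zeta=0$ outside $B_{r/2}$. Apply \eqref{eq:picone} with $H$ and $\zeta/H$ in place of $g$ and $\zeta$. Since $|D\log H|^2\le|DH|^2/(H(x)H(y))$, this gives
\[
\int_{U_{r/4}^2}|D\log H|^2d\mu\le Cr^{n-2}.
\]
The function $w=(-\log 2H)_+$ vanishes on half of $U_{\sigma r}$, so \eqref{eq:poincare} gives $\int_{U_{\sigma r}}w^2\le Cr^n$. By convexity $\mathcal Lw\ge-r^{-2}$, so $w(x)+(t_0-t)/r^2$ is a subsolution for the frozen operator. Lemma \ref{lem:sup} gives $w\le C+\frac12\log(1/\delta)$ on $U_{\sigma r/2}$, with $C$ independent of $\delta$. Thus $H\ge c\sqrt\delta\ge2\delta$ there, which proves the claim. Iterating it, we find $\beta>0$ with
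\begin{equation}\label{eq:osc}
\osc_{U_r}h(\cdot,t_0)\le C\big((r+\e)/R\big)^\beta .
\end{equation}

\emph{Step 3: the initial time.} Return to the original center. Let $x\in U_{3\ell/4}$, suppose that $s:=\sqrt t+\e\le c\ell$, and put $r=\sqrt{s\ell}$. The functions $(\pm(h-h(x,0))-Mr)_+$, extended by zero to negative times, are subsolutions on the cylinder of radius $r$ centered at $(x,t)$. Lemma \ref{lem:sup} gives
\begin{equation}\label{eq:initial}
|h(x,t)-h(x,0)|\le Mr+Cs/r\le C(s/\ell)^{1/2}.
\end{equation}
The final bound is trivial if $s>c\ell$.

For the first assertion we may assume $d:=|x-y|+\e\le c\ell$. Take $R=\sqrt{d\ell}$, and use \eqref{eq:osc} if $t\ge R^2$ and \eqref{eq:initial} otherwise. For the second, if $\sqrt t\ge C\e$, combine \eqref{eq:initial} with \eqref{eq:ht} for $R=\min\{\sqrt t,\ell/4\}$. If $\sqrt t<C\e$, the equation and \eqref{eq:initial} give $|h_t|\le C_\ell\e^{-3/2}\le C_\ell t^{-3/4}$.
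\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}}\label{app:reg}

Call a pair $(x,y)$ \emph{bad} at time $t$ if $|Du|>\eta$, and set
\[
Y(s)=\int_0^T\mu\{\text{bad pairs in }U_s^2\}\,dt .
\]
Trivially $Y(R)\le C\e^{-2}$. Fix $R/2\le s_1<s_2\le R$ and put $d=(s_2-s_1)/4$. Constants may depend on $d$. Let $\ell=\sqrt\e$. Since $Y$ is nondecreasing, there is $s\in[s_1+2d,s_1+3d]$ with
\begin{equation}\label{eq:shell}
Y(s+\ell)-Y(s-\ell)\le C\ell\,Y(s_2).
\end{equation}
Let $h$ solve $h_t=\int_UK_\e F(Dh)\,dy$ on $U_s$, with $h=u$ on $U\setminus U_s$ and at $t=0$. By the maximum principle, $|h|\le M$. Put $w=u-h$ and $p=f(Du)-F(Dh)$. Then $w_t=\int_UK_\e p\,dy$ on $U_s$, and $w=0$ elsewhere.

\emph{Step 1: the fluxes are close.} Let $P$ be the set of pairs with $|x-y|\le\e$ and at least one point in $U_s$. By \eqref{eq:parts},
\[
\frac12\frac d{dt}\int w^2=-\int_Pp\,Dw\,d\mu .
\]
If a pair is not bad, then $p=F(Du)-F(Dh)$ and so $p\,Dw\ge\frac12p^2$. For a bad pair, boundedness gives
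\[
p\,Dw\ge f(Du)Du-C|Dh|\ge cp^2-C|Dh| .
\]
For pairs in $U_{s-\ell}^2$, Lemma \ref{lem:mono} centered at $x$ gives $|Dh|\le C\e^{\alpha/2}$. The other pairs of $P$ lie in $U_{s+\ell}^2\setminus U_{s-\ell}^2$, where we use $|Dh|\le2M$ and \eqref{eq:shell}. Hence
\begin{equation}\label{eq:flux}
\sup_t\int w^2+\int_0^T\!\!\int_Pp^2\,d\mu\,dt\le C\e^{\alpha/2}Y(s_2).
\end{equation}

\emph{Step 2: the differences are close.} A pair with $|Du|\ge a$ carries no flux, so \eqref{eq:flux} does not count it. To count such pairs we use a relative energy in the sense of \cite{Dafermos}. Let $\zeta$ be a cutoff equal to $1$ on $B_{s_1}$ and supported in $B_{s_1+d}$. On its support, Lemma \ref{lem:mono} with radius $d$ gives $|Dh|\le C\e^\alpha$ and $|h_t|\le C(1+t^{-3/4})$. In particular $F(Dh)=f(Dh)$ there. Define
\[
\mathcal R=W(Du)-W(Dh)-f(Dh)Dw .
\]
Then $\mathcal R\ge c|Dw|^2$. This follows from convexity if $|Du|\le\eta$, and from $\mathcal R\ge W(\eta)-C\e^\alpha$ otherwise. Moreover,
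\[
\mathcal R_t=p\,Dw_t+\big(f(Du)-f(Dh)-f'(Dh)Dw\big)Dh_t .
\]
The bracket is at most $C|Dw|^2$ in absolute value, because $f$ is Lipschitz and is $C^2$ near $0$. By Lemma \ref{lem:energy}, the quantity $Z=\int\zeta(x)\zeta(y)\mathcal R\,d\mu$ satisfies
\[
Z'\le C\int_Pp^2\,d\mu+C(1+t^{-3/4})Z,\qquad Z(0)=0 .
\]
Each bad pair in $U_{s_1}^2$ has $\mathcal R\ge W(\eta)/2$. Gr\"onwall's inequality and \eqref{eq:flux} therefore give
\begin{equation}\label{eq:gain}
Y(s_1)\le C\e^{\alpha/2}Y(s_2).
\end{equation}

\emph{Step 3: a pointwise bound.} Divide $[3R/4,R]$ into $k$ equal parts, where $k$ is a fixed integer with $k\alpha/2>n+4$. Applying \eqref{eq:gain} $k$ times gives $Y(3R/4)\le\e^{n+2}$ for small $\e$. Now repeat the construction with $s_1=R/2$ and $s_2=3R/4$. By \eqref{eq:flux}, $\int w^2\le C\e^{n+2}$ at all times, so $\int_UK_\e|w(y)|\,dy\le C\e^{-1}$. Thus, for every $x\in U_{R/2}$,
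\[
w_t(x)=\int_UK_\e\big(f(Dh-w(x))-f(Dh)\big)\,dy+O(\e^{-1}).
\]
While $|w(x)|\le\eta/2$, this implies $\partial_t|w(x)|\le-c\e^{-2}|w(x)|+C\e^{-1}$. As $w(x,0)=0$, we conclude that $|u-h|\le C\e$ on $U_{R/2}\times[0,T]$. The theorem follows from Lemma \ref{lem:mono} with radius $d$. \qed

\subsection{Proof of Lemma \ref{lem:limit}}\label{app:limit}

Theorem \ref{thm:reg} applies in balls compactly contained in a cell. The Arzel\`a--Ascoli argument gives locally uniform convergence of a subsequence, and boundedness gives convergence in $C([0,T];L^2)$. Now take $U=\Omega$ and set $\mathcal D_\e(t)=\int f(Du_\e)Du_\e\,d\mu$. By \eqref{eq:parts},
\begin{equation}\label{eq:diss}
c\int_0^\infty\!\!\int f(Du_\e)^2d\mu\,dt\le\int_0^\infty\mathcal D_\e\,dt\le\tfrac12\|u_0\|_2^2 .
\end{equation}
Let $q_\e(x,\xi,t)=\e^{-1}f(Du_\e(x,x+\e\xi))$, with $q_\e=0$ if $x+\e\xi\notin\Omega$. By \eqref{eq:diss}, $q_\e$ is bounded in $L^2(J(\xi)\,dx\,d\xi\,dt)$. Locally uniformly away from $\Gamma$ we have $Du_\e\to0$, and hence $\e^{-1}Du_\e=(1+o(1))q_\e$. There the difference quotients converge to $\xi\cdot\nabla u$ as distributions. Since $\Gamma$ is null, it follows that $\nabla u\in L^2$ and that $q_\e\rightharpoonup\xi\cdot\nabla u$ on all of $\Omega$. Passing to the limit in \eqref{eq:parts}, with $\frac12\int J\,\xi\otimes\xi\,d\xi=I$, gives \eqref{eq:weak} for $\varphi\in C^1(\R^n)$. Density extends this to $H^1(\Omega)$.

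For \eqref{eq:entropy}, write
\[
\frac d{dt}\int\varphi\,\Phi(u_\e)=\int\varphi_t\Phi(u_\e)-\int\Phi'(u_\e(x))f(Du_\e)D\varphi\,d\mu-\int\varphi(y)f(Du_\e)D(\Phi'(u_\e))\,d\mu .
\]
After integration in time, the second term converges because it pairs a weakly convergent sequence with a strongly convergent one. The last integrand is nonnegative, and locally away from $\Gamma$ it equals $\e^2(\varphi\,\Phi''(u)+o(1))q_\e^2$. Weak lower semicontinuity finishes the proof. \qed

\medskip
We record some consequences. By approximation, \eqref{eq:entropy} holds for $\Phi(z)=(z-k)_\pm^2$. Thus $g=(u-k)_\pm$ satisfies
\begin{equation}\label{eq:cacc}
\Big[\int\zeta^2g^2\Big]_s^t+\int_s^t\!\!\int\zeta^2|\nabla g|^2\le\int_s^t\!\!\int\big(4|\nabla\zeta|^2+2|\zeta\zeta_t|\big)g^2 .
\end{equation}
More generally, let $w$ be a bounded function on $\Omega$ or on one cell, and suppose that its truncations $(w-k)_+$, $k\ge0$, satisfy \eqref{eq:cacc} for cutoffs supported in $B_r$, $r\le1$. De Giorgi's iteration \cite[Chapter II]{LSU} uses only \eqref{eq:cacc} and the parabolic Sobolev inequality, which holds on each cell. It gives
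\begin{equation}\label{eq:dg}
\esssup_{Q_{r/2}}w\le C\Big(r^{-n-2}\iint_{Q_r}w_+^2\Big)^{1/2}.
\end{equation}
Suppose also that $w(s)\le0$ in $B_r$. Three applications of \eqref{eq:cacc} give $\int_{B_{r/2}}w_+^2(t)\le C_r(t-s)^3$. Extending $w_+$ by zero to earlier times and using \eqref{eq:dg}, we obtain
\begin{equation}\label{eq:flat}
w(t)\le C_r(t-s)^2\quad\text{in }B_{r/4},\qquad t>s .
\end{equation}

\subsection{Proof of Theorem \ref{thm:dichotomy}}\label{app:dichotomy}

Call $t$ a \emph{good time} if $u(t)$ is $H^1$ on each cell and $\liminf\mathcal D_\e(t)<\infty$. Almost every time is good, by \eqref{eq:diss} and Fatou's lemma. Fix a good time $t$ and a subsequence along which $\mathcal D_\e(t)\le C_t$. Let $B\Subset\Omega$ be a small ball centered on $\Sigma$ with $B\cap\Gamma\subset\Sigma$, and let $0\le\zeta\in C^1_c(B)$. Put
\[
E_\e(t)=\int\zeta(x)\zeta(y)W(Du_\e(t))\,d\mu,\qquad \kappa=\tfrac12W(a)\int J(\xi)|\xi_1|\,d\xi .
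\]

\emph{Step 1: the available energy.} Lemma \ref{lem:energy}, with $w=u_\e$ and $p=f(Du_\e)$, and \eqref{eq:diss} give $E_\e(t)\le E_\e(0)+C_\zeta$. Pairs within one cell contribute $O(1)$ to $E_\e(0)$. If $x$ and $x+\e\xi$ lie in different cells, then $x=\sigma-s\xi$ for some $\sigma\in\Sigma$ and $0\le s\le\e$. This parametrization has Jacobian $|\xi\cdot\nu|$, where $\nu$ is the normal to $\Sigma$. Since $W\le W(a)$ and $J$ is radial, the area formula gives
\begin{equation}\label{eq:upper}
\limsup_{\e\to0}\e E_\e(t)\le\kappa\int_\Sigma\zeta^2\,d\Hn .
\end{equation}

\emph{Step 2: small jumps cost twice as much.} Let $Z=\{\sigma\in\Sigma:0<|[u(t)](\sigma)|<a\}$. We slice into discrete lines, as in \cite{GobbinoCPAM}. For $\xi\ne0$, $y\in\xi^\perp$ and $s\in[0,1)$, let $x_k=y+(k+s)\e\xi$ and $z_k=u_\e(x_{k+1},t)-u_\e(x_k,t)$. Summing over the $k$ for which both points lie in $\Omega$, set
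\[
A_\e=\sum_k\zeta(x_k)\zeta(x_{k+1})W(z_k),\qquad G_\e=\e^{-1}\sum_kz_kf(z_k).
\]
For the measure $d\pi=\frac12J(\xi)|\xi|\,ds\,dy\,d\xi$ we have $\int A_\e\,d\pi=\e E_\e(t)$ and $\int G_\e\,d\pi=\mathcal D_\e(t)$.

For each $\xi$, almost every line parallel to $\xi$ meets $\Sigma\cap B$ in finitely many points. At those points that lie in $Z$, the one-sided limits of $u(t)$ along the line are its two traces \cite[Theorem 3.108]{AFP}. We claim that on such a line, for every $\gamma>0$,
\begin{equation}\label{eq:line}
\liminf_{\e\to0}(A_\e+\gamma G_\e)\ge2W(a)\sum_{\sigma\in Z\cap\text{line}}\zeta(\sigma)^2 .
\end{equation}
We may pass to a subsequence that attains the lower limit and has $G_\e$ bounded. Fix one of the points $\sigma$, and let $0<\delta<a-|[u(t)](\sigma)|$. Call an increment \emph{long} if $|z_k|\ge a-\delta$. All other increments satisfy $z_k^2\le C_\delta z_kf(z_k)$. There are $O(r/\e)$ increments between $\sigma-r\xi$ and $\sigma+r\xi$, so by the Cauchy--Schwarz inequality those that are not long have total size $O(\sqrt r)$. By locally uniform convergence, the sum of all these increments tends to $u(\sigma+r\xi,t)-u(\sigma-r\xi,t)$.

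Choose $r$ small and then $\e$ small. The sum of the long increments then has absolute value strictly between $0$ and $a-\delta$. This is impossible if there are fewer than two long increments. Each of them has $W(z_k)\ge W(a-\delta)$, so letting $r\to0$ and $\delta\to0$ proves \eqref{eq:line}.

Fatou's lemma, the area formula and \eqref{eq:upper} now give
\[
2\kappa\int_Z\zeta^2\,d\Hn\le\kappa\int_\Sigma\zeta^2\,d\Hn+\gamma C_t .
\]
As $\gamma$ and $\zeta$ are arbitrary, $2\chi_Z\le1$ almost everywhere. Hence $Z$ is null.

\emph{Step 3: all or nothing.} By the trace theorem, the function $\max\{-1,\min\{1,[u(t)]/a\}\}$ belongs to $H^{1/2}_{\rm loc}(\Sigma)$. By Step 2 it is integer-valued. An integer-valued $H^{1/2}$ function on a connected open subset of $\R^{n-1}$ is constant \cite[Appendix B]{BBM}. Applying this in charts, we see that at each good time the function has a single value in $\{-1,0,1\}$ on $\Sigma$. We call this value the \emph{state} of $\Sigma$.

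\emph{Step 4: irreversibility.} Suppose the state is $0$ at a good time $s$. Let $s'\ge s$ be maximal such that the state is $0$ almost everywhere on $(s,s')$, and suppose $s'<\infty$. There are $x_1\in\Sigma$ and $k\in\R$ with
\[
\int_{B_r(x_1)}|u(s')-k|^2=o(r^n)\qquad(r\to0).
\]
If $s'=s$, this holds at almost every point of $\Sigma$, because the two traces agree. If $s'>s$, it holds because $u$ solves the heat equation across $\Sigma$ on $(s,s')$, so that $u(s')$ is smooth there. Apply \eqref{eq:cacc} with $\zeta=\exp(-\sqrt{1+|x-x_1|^2/r^2})$. Since $u$ is bounded, $\int\zeta^2|u(s')-k|^2=o(r^n)$. Gr\"onwall's inequality gives $\int_{B_r(x_1)}|u(t)-k|^2=o(r^n)$ uniformly for $s'\le t\le s'+r^2$. By \eqref{eq:dg}, for every small $r$,
\[
|u-k|\le a/4\quad\text{on }B_{r/2}(x_1)\times(s'+\tfrac34r^2,\,s'+r^2).
\]
The state is therefore $0$ at almost all of these times. These intervals cover a right neighborhood of $s'$, which contradicts maximality. Thus (i) and (ii) hold when $\tau(\Sigma)$ is the infimum of the good times with state $0$.

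Finally, suppose that $|[u_0]|<a$ at a point of $\Sigma$. Then $u_0$ has oscillation less than $a$ in a ball around that point. By \eqref{eq:flat}, so does $u(t)$ in a smaller ball for small $t$. Hence $\tau(\Sigma)=0$. \qed

\subsection{Proofs of Lemmas \ref{lem:stand} and \ref{lem:collapse} and Proposition \ref{prop:generic}}\label{app:contact}

By (H4), we can fix $R\le1$ such that the $2R$-neighborhood of each closed border meets only its own two cells.

\begin{proof}[Proof of Lemma \ref{lem:stand}]
For small $\e$ we have $T_\e(\Sigma)>0$. Up to that time, $f(Du_\e)=0$ on all interacting pairs in $\Omega_+\times\Omega_-$. Theorem \ref{thm:reg} therefore applies with $U=\Omega_\pm$ in every ball $B_R(x_0)$ with $x_0\in\overline\Sigma$. Let $T\le T_*$ be finite. It follows that $u$ is H\"older continuous on each side near $\overline\Sigma$ for $t\le T$, and that $u_\e(\cdot,\min\{t,T_\e\})\to u(\cdot,t)$ uniformly there.

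Since pairs across $\Sigma$ carry no flux, the proof of \eqref{eq:weak} applies on $(0,T_*)$ to $\varphi\chi_{\Omega_\pm}$, for $\varphi\in C^1$ supported near $\overline\Sigma$. Density gives the stated class of test functions. If $T_*<\infty$, choose $x_\e\in\Omega_+$ and $y_\e\in\Omega_-$ with $|x_\e-y_\e|\le\e$ and $|Du_\e(x_\e,y_\e)|\le a+\e$ at time $T_\e$. A subsequence converges to a point of $\overline{\Omega_+}\cap\overline{\Omega_-}=\overline\Sigma$, and $|[u(T_*)]|\le a$ at that point.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:collapse}]
Suppose that $\tau(\Sigma)>t_*$. After subtracting a constant and relabeling the sides, $v^\pm(x_0,t_*)=\pm a/2$. Let $\delta>0$ be small, to be chosen in terms of $a$, $n$ and the Lipschitz constant of $\partial\Omega_+$. By continuity and \eqref{eq:flat}, there are a ball $B$ around $x_0$ and an open interval $I\subset(0,\tau(\Sigma))$ around $t_*$ such that
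\[
\psi:=a/2+\delta-|u|\ge0\ \text{ on }(B\cap\Omega)\times I,\qquad \pm u\ge a/4\ \text{ on }B\cap\Omega_\pm\text{ for }t\in I,\ t\le t_* .
\]
Since $|[u]|\ge a$, both traces of $\psi$ on $B\cap\Sigma$ are at most $2\delta$ for almost every $t\in I$.

\emph{Step 1: the jump keeps its sign.} Near some point of $B\cap\Sigma$, write $\Omega_+=\{x_n>\phi(x')\}$ with $\phi$ Lipschitz. Let $I'\Subset I$ be an interval around $t_*$. For $t\in I'$ and $y\in\Omega_+$ close to that point, let $r=y_n-\phi(y')$ and
\[
Q=\{|x'-y'|<r,\ 0<x_n-\phi(x')<2r\}\times(t-r^2,t).
\]
For $4\delta\le\lambda\le a/4$, the function $(\lambda-\psi)_+$ is at most $\lambda$ and is the sum of two truncations of $u$ with disjoint supports. So \eqref{eq:cacc} gives $\iint_{Q\cap\{\psi<\lambda\}}|\nabla u|^2\le C\lambda^2r^n$. The trace of $\psi$ is at most $\lambda/2$. Integrating along vertical segments, we get
\[
\frac\lambda2\,|Q\cap\{\psi\ge\lambda\}|\le2r\iint_{Q\cap\{\lambda/2<\psi<\lambda\}}|\nabla u|\le C\lambda\,|Q|^{1/2}\,|Q\cap\{\lambda/2<\psi<\lambda\}|^{1/2}.
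\]
Divide by $\lambda$, square, and sum over dyadic values of $\lambda$. This gives
\[
|Q\cap\{\psi\ge a/4\}|\le C|Q|\big/\sqrt{\log(a/\delta)} .
\]
If $u(y,t)=0$, interior estimates for the heat equation give $|u|\le a/4$, and hence $\psi\ge a/4$, on a fixed fraction of $Q$. For small $\delta$ this is impossible. So $u$ has no zero in a small connected one-sided neighborhood of our point during $I'$. It is positive there at time $t_*$, and therefore throughout $I'$. Hence the state of $\Sigma$ is $+1$ for almost every $t\in I'$. It follows that $\pm u^\pm\ge a/2-\delta$ on all of $B\cap\Sigma$ at these times.

\emph{Step 2: the level $0$ separates the two sides.} Let $w=a/4-u$ on $\Omega_+$. For $k\ge0$, $(w-k)_+$ has zero trace on $B\cap\Sigma$. After multiplication by a cutoff, extension by zero and Steklov averaging in time, it is an admissible test function in \eqref{eq:weak}. It therefore satisfies \eqref{eq:cacc}. By \eqref{eq:flat}, $u>0$ in $\Omega_+$ near $(x_0,t_*)$. In the same way, $u<0$ in $\Omega_-$ near $(x_0,t_*)$.

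\emph{Step 3: comparison.} By approximation, \eqref{eq:entropy} holds for $\Phi(z)=z_+$ with the term containing $\Phi''$ dropped. Near $(x_0,t_*)$ we have $u_+=u\chi_{\Omega_+}$. The inequality then says that $u$ is a weak subsolution of the Neumann problem in $\Omega_+$ there. Likewise, $u$ is a weak supersolution in $\Omega_-$.

Let $\bar v$ be the continuation of $v$ past $t_*$ with no further deletion. Apply \eqref{eq:flat} to the subsolutions $\pm(u-\bar v)$ on $\Omega_\pm$, which vanish at time $t_*$. We obtain
\[
a\le[u]\le[\bar v]+C(t-t_*)^2
\]
almost everywhere on $\Sigma$ near $x_0$, for almost every $t$ slightly larger than $t_*$. By continuity, $[\bar v](x_0,t)\ge a-C(t-t_*)^2$. Since $[\bar v](x_0,\cdot)$ is $C^1$, this contradicts \eqref{eq:trans}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Fix a border $\Sigma$, and let $A$ be the union of the cells on its positive side in the tree. The deletion times are Borel functions of $c$, and the set of $c$ for which one of the required conditions fails at $\Sigma$ is Borel. By Fubini's theorem, it suffices to verify those conditions for $u_0+\lambda\chi_A$, for every datum $u_0$ and almost every $\lambda$.

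Let $z$ be the flow from $u_0$ in which $\Sigma$ is never deleted and all other borders follow Definition \ref{def:flow}. Until $\Sigma$ is deleted, the border flow from $u_0+\lambda\chi_A$ is $z+\lambda\chi_A$. The conditions at $t=0$ and $t=\infty$ exclude finitely many $\lambda$. The function $g(t)=\min_{\overline\Sigma}[z(t)]$ is locally Lipschitz for $t>0$. Hence, for almost every $\lambda$, $g'(t)$ exists and is nonzero whenever $g(t)=a-\lambda$. For such $\lambda$, if $\Sigma$ has a positive jump and is deleted at $t_*>0$, then $g'(t_*)<0$. At a minimizing point $x_0$, the nonnegative function $[z](x_0,\cdot)-g$ vanishes at $t_*$, so $\partial_t[z](x_0,t_*)=g'(t_*)<0$. Negative jumps are treated in the same way.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:long} and Corollary \ref{cor:consensus}}\label{app:long}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Let $T_\e$ be the minimum of $T_\e(\Sigma)$ over the surviving borders, with $T_\e=\infty$ if there are none. By Theorem \ref{thm:main} and Lemma \ref{lem:stand}, $T_\e\to\infty$. Given a small $\delta>0$, choose $T$ such that $\|v(t)-v_\infty\|_2<\delta$ for $t\ge T$. Up to time $T_\e$ we have $f(Du_\e)Dv_\infty=0$ on all interacting pairs, so $\frac d{dt}\|u_\e-v_\infty\|_2^2=-2\mathcal D_\e$. For small $\e$ this gives
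\begin{equation}\label{eq:late}
\sup_{T\le t\le T_\e}\|u_\e(t)-v_\infty\|_2\le\delta,\qquad\int_T^{T_\e}\mathcal D_\e\,dt\le\delta^2 .
\end{equation}
It therefore suffices to prove that $T_\e=\infty$ for small $\e$ when $n=2$. We use the scale invariance of the planar energy, in the manner of Struwe \cite{Struwe}.

Suppose that $T_\e=T_\e(\Sigma)<\infty$. Let $x_0\in\overline\Sigma$, $U=\Omega_\pm$ and $r=R/2$, and write $u$ for $u_\e$. The constants $C$ below do not depend on $T$, $\delta$ or $x_0$. By Theorem \ref{thm:reg}, for small $\e$ we have $|Du|\le\delta$ on interacting pairs in $U_r$ up to time $T+1$. By \eqref{eq:late}, some $t_1\in[T,T+1]$ has $\int_{U_r^2}W(Du)\,d\mu\le C\delta^2$. Lemma \ref{lem:energy} on $U$ and \eqref{eq:late} then give
\[
\int_{U_{r/2}^2}|Du|^2\,d\mu\le C\delta^2\qquad\text{for all }t\in[t_1,T_\e].
\]
Apply \eqref{eq:poincare} with radius $2\e$. Because $n=2$, the mean oscillation of $u$ on $U\cap B_{2\e}(x)$ is at most $C\delta$ for every $x\in U_{r/4}$. Consequently the local average $\tilde u$ satisfies
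\[
\int_UK_\e|u(y)-\tilde u(x)|\,dy+|\tilde u_t(x)|\le C\delta\e^{-2},\qquad|\tilde u(y)-\tilde u(x)|\le C\delta\quad\text{if }|x-y|\le\e .
\]
The bound on $\tilde u_t$ comes from averaging the equation. The difference $g=u-\tilde u$ therefore solves
\[
g_t(x)=-f(g(x))\int_UK_\e\,dy+O(\delta\e^{-2}),\qquad|g(x,t_1)|\le\delta .
\]
Since $f'(0)=1$ and $\delta$ is small, $|g|\le C\delta$ on $[t_1,T_\e]$. Hence $|Du|\le C\delta\le\eta$ on interacting pairs in $U_{r/4}$. Lemma \ref{lem:sup} now applies to $|u-v_\infty|$ on the cylinder of radius $r/8$ ending at $T_\e$. With \eqref{eq:late}, it gives $|u(T_\e)-v_\infty|\le C\delta$ on $U_{r/16}$ for small $\e$. This holds on both sides of every point of $\overline\Sigma$. As $|[v_\infty]|>a$, it contradicts the definition of $T_\e(\Sigma)$ when $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consensus}]
Theorem \ref{thm:reg} applies with $U=\Omega$ around every point of $\overline\Omega$. Hence $u_\e$ converges to the Neumann heat flow uniformly on $\Omega\times[0,T]$. For large $T$ and small $\e$ we thus have $\osc u_\e(T)<\eta$, and the maximum principle preserves this bound. The mean $\bar u$ is conserved, so the global form of \eqref{eq:poincare} gives $\|u_\e(t)-\bar u\|_2\to0$. Lemma \ref{lem:sup} then shows that $L=\limsup_{t\to\infty}\sup_\Omega|u_\e(t)-\bar u|$ satisfies $L\le L/2$. Hence $L=0$.
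\end{proof}

\end{document}
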